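\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newenvironment{remark}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Remark}]}{\end{trivlist}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[A degree threshold for multicanonical sampling]{Multicanonical sampling on the Potts model with three colors has a threshold at degree $(N/\log N)^{1/3}$ on good expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ebbers and L\"owe showed that Equi-Energy Sampling is slow on the mean-field Potts model with three colors, and left open whether multicanonical sampling shares this defect. We determine how far such a negative result extends. Consider the three-color model on a graph with $N$ vertices, average degree $d$ above a large constant, maximal degree at most $2d$, and nontrivial eigenvalues $O(\sqrt d)$. We show that the multicanonical Metropolis chain with exact weights has relaxation time $\exp(\Theta(N/d^3))$, up to polynomial factors. It is therefore rapid on the complete graph. On Erd\H os--R\'enyi graphs with $d\ge 10\log N$ it is, with high probability, rapid exactly when $N/d^3=O(\log N)$. For single-spin updates the lower bound holds for every reweighting of the energy bands that gives inverse polynomial mass to the ordered phase, and for swapping between polynomially many such ensembles.
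\end{abstract}

\maketitle

\section{Introduction}

A Markov chain Monte Carlo method samples from a distribution $\pi$ on a huge finite set by running a chain with invariant measure $\pi$. This is useful if the chain mixes rapidly, that is, in a time polynomial in the size $N$ of the system. At a first order phase transition the Metropolis chain usually fails to do so, because it has to pass through energies that are exponentially unlikely under $\pi$. Many remedies try to repair this using nothing but the energy of a configuration.

Ebbers and L\"owe \cite{EL} showed that one such remedy, Equi-Energy Sampling (EES), remains exponentially slow on the mean-field Potts model with three colors, in a window below the critical temperature. They left open the case of multicanonical sampling, which makes all energies equally likely. They also suggested that their argument should carry over to sufficiently dense Erd\H os--R\'enyi graphs. This raises two questions.
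\begin{enumerate}
\item Does the negative result extend to multicanonical sampling, or even to every reweighting of the energy?
\item Does the answer change when the complete graph is replaced by a random graph, and if so, at which density?
\end{enumerate}
We answer both for three colors and single-spin updates, on all good expanders (Definition \ref{def}) whose degree $d$ exceeds a large constant. Up to polynomial factors, the relaxation time of the exactly weighted multicanonical chain lies between $e^{cN/d^3}$ and $e^{CN/d^3}$. So the negative result does not extend to the multicanonical chain on the complete graph, nor on any good expander with $d\ge c(N/\log N)^{1/3}$. Below this threshold mixing takes superpolynomial time, and no other weights on the energy bands can help, provided they reach the ordered phase. For bounded degree the lower bound is exponential in $N$.

The reason is a barrier that lies inside the energy bands. On the complete graph the energy determines the length $r$ of the magnetization. On a sparser graph the system can trade magnetization for local correlations. At fixed small energy the entropy per spin then has the shape $ar^2+r^3-d\,r^4$, up to constant factors, where $a$ depends on the energy. The cubic term forces the maximizer to jump, across a barrier of order $d^{-3}$ at $r$ of order $1/d$. Reweighting the energy cannot remove this barrier. The upper bound shows that there is no higher one.

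Section 2 introduces the model and Section 3 the algorithm. Section 4 states the results and analyzes the free energy. Sections 5 and 6 prove the lower and the upper bound.

\section{The Potts model on an expander}

Let the three colors be the unit vectors $v_1,v_2,v_3\in\R^2$ at angles $0$ and $\pm2\pi/3$, and let $\Omega=\{v_1,v_2,v_3\}^N$. Take a simple graph on $\{1,\dots,N\}$ with edge set $\mathsf E$ and adjacency matrix $A$. We call $d=2|\mathsf E|/(N-1)$ its degree. The energy and the Gibbs measure are
$$
H(\sigma)=\frac12+\frac1d\sum_{\{i,j\}\in\mathsf E}\sigma_i\cdot\sigma_j,\qquad \pi_\beta(\sigma)\propto e^{\beta H(\sigma)} .
$$
This is the Potts model, since $\sigma_i\cdot\sigma_j=\frac32\delta_{\sigma_i=\sigma_j}-\frac12$. Put $S=\sum_i\sigma_i$ and $m=S/N$. On the complete graph, $d=N$ and $H=\frac N2|m|^2$. The energy in \cite{EL} is $\frac N6+\frac23H$, so the window of slow mixing found there is $\frac83\log2<\beta<2$ in our units.

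\begin{definition}\label{def}
Let $B=\frac1dA-\frac1N(\mathbf 1\mathbf 1^T-I)$. The graph is a \emph{$K$-expander} if its maximal degree is at most $2d$ and the operator norm of $B$ is at most $K/\sqrt d$.
\end{definition}

The complete graph has $B=0$. For an absolute constant $K$, two random models are $K$-expanders with probability tending to one.
\begin{itemize}
\item The graph $G(N,p)$ with $Np\ge10\log N$. Here $\|A-\E A\|=O(\sqrt{Np})$ by \cite[Theorem 5.2]{LR}, and the Chernoff bound controls the degrees.
\item Uniform random regular graphs of degree between $3$ and $N/2$. Their nontrivial eigenvalues are $O(\sqrt d)$ by \cite{CGJ,TY}.
\end{itemize}

Throughout, we fix $K$ and a largest inverse temperature $b>2$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $K$ and $b$, and may change from line to line. \emph{Our standing assumption is that the graph is a $K$-expander with $d\ge d_0(K,b)$.} Then $N\ge d$ is large, and
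$$
\lambda:=\max\{K/\sqrt d,\;N^{-1/6}\},\qquad\eta:=\lambda^2
$$
are as small as we wish. The matrix $B$ is symmetric with zero diagonal, and
$$
\|B\|\le\lambda,\qquad \sum_jB_{ij}^2\le\lambda^2,\qquad\sum_j|B_{ij}|\le3,\qquad\sum_{i,j}B_{ij}=0 .
$$
With $V=\frac12\sum_{i,j}B_{ij}\,\sigma_i\cdot\sigma_j$ we have $H=V+\frac N2|m|^2$ and $|V|\le\lambda N/2$. For $y\in\R^2$ with $|y|\le1$ we will use the linearized energy
\begin{equation}\label{Hy}
H_y:=V+y\cdot S-\tfrac N2|y|^2=H-\tfrac N2|m-y|^2 .
\end{equation}
Note that $|H_y|\le2N$. We write $\sigma\sim\tau$, and call $\sigma$ and $\tau$ neighbors, if they differ in one spin. Between neighbors, $H$ changes by at most $3$, $H_y$ by at most $7$, and $m$ by at most $2/N$.

On the complete graph, the equilibrium magnetization depends continuously on the energy, although it jumps as a function of the temperature \cite{CET}. For random graphs of bounded degree, Barr\'e and Gon\c calves \cite{BG} studied the model at fixed energy by the cavity method. Zhou \cite{Zhou} predicted, and confirmed by simulation, that the magnetization jumps even as a function of the energy. That jump is the mechanism behind our lower bound. What we add is a proof, the order $N/d^3$ of the barrier, and a matching upper bound on the relaxation time.

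\section{Multicanonical sampling}

Multicanonical sampling was introduced by Berg and Neuhaus \cite{BN} to overcome first order transitions. Madras and Piccioni \cite{MP} analyzed a closely related method on the mean-field Ising model. On lattices, Neuhaus and Hager \cite{NH} observed that changes in the shape of droplets slow it down.

The rigorous lower bounds that we know for the Potts model concern Gibbs weights. Tempering and swapping are slow on the complete graph \cite{BR}, and so is EES \cite{EL}. Glauber and Swendsen--Wang dynamics are slow near the transition on random regular graphs \cite{CGG}. In the positive direction, Bhatnagar and Randall \cite{BR} proposed to dampen the entropy of the color frequencies. With such a modification, Rudzis \cite{Rud} recently proved that parallel tempering has polynomial relaxation time on the mean-field Potts model. Those weights use the entropy of the order parameter and are not functions of the energy. We know of no earlier bound, in either direction, for the multicanonical chain on the graphs considered here.

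As in \cite{EL}, we use energy bands of constant width:
$$
\Omega_k=\{\sigma:3k\le H(\sigma)<3k+3\},\qquad n_k=|\Omega_k|,\qquad k\in\mathbb Z .
$$
Let $k_-\le k_+$ index the bands that contain the smallest medians of $H$ under $\pi_0$ and under $\pi_b$. The bands in between are not empty, since a spin flip cannot skip a band. The multicanonical weight for the range $[0,b]$ makes these bands equally likely, and continues with Gibbs weights on both sides:
\begin{equation}\label{w}
w(\sigma)=\begin{cases}1/n_{k_-}&\text{if }H(\sigma)<3k_-,\\ 1/n_k&\text{if }\sigma\in\Omega_k,\ k_-\le k\le k_+,\\ e^{b(H(\sigma)-3k_+-3)}/n_{k_+}&\text{if }H(\sigma)\ge3k_++3 .\end{cases}
\end{equation}
For any positive weight $w$, let $\pi_w$ be the probability measure proportional to it. The chain $T_w$ proposes each of the $2N$ neighbors $\tau$ of $\sigma$ with probability $1/(4N)$, and accepts with probability $\min\{1,w(\tau)/w(\sigma)\}$. Otherwise it stays at $\sigma$. We take the weights as given, and do not study how they are learned.

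We write $\Gamma(P)$ for the spectral gap of a reversible chain $P$. For \eqref{w} we have $\min\pi_w\ge e^{-CN}$, so the mixing time of $T_w$ and the relaxation time $1/\Gamma(T_w)$ agree up to a factor $O(N)$ \cite[Chapter 12]{LP}.

\section{The relaxation time and the free energy}

Our main results are the following two theorems.

\begin{theorem}\label{main}
On every $K$-expander with $d\ge d_0(K,b)$, the multicanonical chain with the weights \eqref{w} satisfies
$$
N^{-C}e^{cN/d^3}\le\frac1{\Gamma(T_w)}\le N^Ce^{CN/d^3}.
$$
In particular, along a sequence of such graphs it mixes rapidly if and only if $N/d^3=O(\log N)$.
\end{theorem}

\begin{theorem}\label{lower}
Consider a $K$-expander with $d\ge d_0(K,b)$. Let $w_1,\dots,w_J$ be positive functions of $H$, each of which varies by at most a factor $L$ on every band. Suppose that $\pi_{w_j}(H\ge KN/\sqrt d)\ge\delta$ for at least one $j$. Let $P$ be a chain on $\Omega^J$ that is reversible for $\pi_{w_1}\otimes\dots\otimes\pi_{w_J}$, and that in one step may permute the replicas and change one spin of one replica. Then
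$$
\Gamma(P)\le JL\delta^{-1}N^Ce^{-cN/d^3}.
$$
\end{theorem}

Theorem \ref{lower} covers the swapping algorithm with any ladder of such weights. Nothing is assumed about the ratios of the weights of different bands.

The barrier is of order $\eta^3$ per spin, while $V$ contributes a term of order $\eta$ to the free energy. We will not compute this term. It suffices to show that it depends smoothly on the external field, so that it cannot cancel the cubic term of the mean-field model. This will follow from a Poincar\'e inequality. For a measure $\mu$ on $\Omega$ put
$$
\D_\mu(g)=\sum_\sigma\mu(\sigma)\sum_{\tau\sim\sigma}(g(\tau)-g(\sigma))^2 .
$$

\begin{lemma}\label{poincare}
Let $\psi$ be concave with $0\le\psi'\le b$, $|\psi''|\le bN^{-2/3}$ and $|\psi'''|\le bN^{-4/3}$. Let $|y|\le1$ and $|h|\le b$. Then the probability measure $\mu\propto e^U$ with $U=\psi(H_y)+h\cdot S$ satisfies $\Var_\mu g\le C\D_\mu(g)$ for all $g$.
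\end{lemma}

The proof uses the Bochner method of Boudou, Caputo, Dai Pra and Posta \cite{BCDP}. For recent applications under spectral conditions see \cite{GJM,Wang}.

\begin{proof}
A move $\gamma$ rotates one spin by $\pm2\pi/3$. Let $\partial_\gamma g(\sigma)=g(\gamma\sigma)-g(\sigma)$ and $c_\gamma=e^{\partial_\gamma U/2}\in[c,C]$. The generator $\mathcal Lg=\sum_\gamma c_\gamma\partial_\gamma g$ is reversible for $\mu$, and its Dirichlet form $\mathcal E$ is comparable to $\D_\mu$. Put $z_\gamma=c_\gamma\partial_\gamma g$, so that $\E|z|^2\le C\mathcal E(g)$.

Expand $\E(\mathcal Lg)^2=\sum_{\gamma,\gamma'}\E z_\gamma z_{\gamma'}$. The pairs of moves at a common site contribute at least $c\,\mathcal E(g)$, because a three-state chain with rates in $[c,C]$ has a gap bounded below. Let $\sum'$ run over pairs at different sites, and let $U_{\gamma\gamma'}=\partial_\gamma\partial_{\gamma'}U$. The number $\mu(\sigma)c_\gamma c_{\gamma'}e^{U_{\gamma\gamma'}/4}$ is the geometric mean of $\mu$ over the square $\sigma,\gamma\sigma,\gamma'\sigma,\gamma\gamma'\sigma$. The sum of $\partial_\gamma g\,\partial_{\gamma'}g$ over the four corners of this square is $(\partial_\gamma\partial_{\gamma'}g)^2$. Hence $\E\sum'e^{U_{\gamma\gamma'}/4}z_\gamma z_{\gamma'}\ge0$, and
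\begin{equation}\label{bochner}
\E(\mathcal Lg)^2\ge c\,\mathcal E(g)-\E\sum\nolimits'\bigl(e^{U_{\gamma\gamma'}/4}-1\bigr)z_\gamma z_{\gamma'} .
\end{equation}
If the two moves change the spins $i$ and $j$ by the vectors $\Delta_\gamma$ and $\Delta_{\gamma'}$, Taylor's formula gives
$$
U_{\gamma\gamma'}=\psi'(H_y)B_{ij}\,\Delta_\gamma\cdot\Delta_{\gamma'}+\psi''(H_y)\,\partial_\gamma H_y\,\partial_{\gamma'}H_y+O(N^{-2/3}|B_{ij}|+N^{-4/3}).
$$
The first term defines a quadratic form of norm $O(\lambda)$. The second becomes negative semidefinite once we add the missing same-site entries, which are $O(N^{-2/3})$. The error term has absolute row sums $O(N^{-1/3})=O(\lambda^2)$. Finally $\sum_{\gamma'}U_{\gamma\gamma'}^2=O(\lambda^2)$, which controls the higher terms of the exponential.

So the last sum in \eqref{bochner} is at most $C\lambda|z|^2$, and $\E(\mathcal Lg)^2\ge\frac c2\mathcal E(g)$. Applied to eigenfunctions, this bounds the gap of $\mathcal L$ from below.
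\end{proof}

\begin{lemma}\label{iso}
Suppose that $\Var_\mu g\le\kappa\D_\mu(g)$ for all $g$, where $\kappa\ge1$, and that $\mu(\tau)\le C\mu(\sigma)$ for $\tau\sim\sigma$. If $X$ changes by at most $s$ between neighbors, then for all $x$
$$
\mu(x\le X<x+s)\ge\frac c{\kappa N}\min\{\mu(X\ge x),\,\mu(X<x+s)\}.
$$
\end{lemma}

\begin{proof}
Call the left side $p$ and the minimum $\alpha$. We may assume $p<\alpha/2$. Then the indicator $g$ of $\{X\ge x+s\}$ has variance at least $\alpha/4$. Every pair of neighbors on which $g$ differs has a member with $x\le X<x+s$, so $\D_\mu(g)\le CNp$.
\end{proof}

For $0\le\beta\le b$ and $|h|\le b$, let $\mu_{\beta,h}\propto e^{\beta V+h\cdot S}$. Lemma \ref{poincare} applies to these measures, with $y=0$. Define
$$
f(\beta,h)=\frac1N\log\sum_\sigma e^{\beta V+h\cdot S},\qquad
\Phi(\beta,y)=\frac1N\log\sum_\sigma e^{\beta H_y}=f(\beta,\beta y)-\frac\beta2|y|^2 .
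$$
Subscripts $\beta,h,r$ on $f$ and $\Phi$ denote partial derivatives. Under $\mu_{\beta,\beta y}$ the mean of $H_y$ is $N\Phi_\beta(\beta,y)$. Since $|H_y|\le2N$, Markov's inequality gives probability at least $c/N$ to each of the events $H_y\ge N\Phi_\beta-1$ and $H_y\le N\Phi_\beta+1$. Thus Lemma \ref{iso} yields
\begin{equation}\label{local}
\mu_{\beta,\beta y}\bigl(|H_y-N\Phi_\beta(\beta,y)|\le7\bigr)\ge cN^{-2}.
\end{equation}

Let $f_0(\beta)=f(\beta,0)$ and $\Lambda(h)=\log\frac13\sum_le^{h\cdot v_l}$, and define $G$ by
$$
f(\beta,h)=f_0(\beta)+\Lambda(h)+G(\beta,h).
$$
Primes on $\Lambda$ and $G$ denote the gradient and the Hessian in $h$.

\begin{proposition}\label{free}
The following hold for $\beta,\tilde\beta\in[0,b]$ and $|h|,|\tilde h|\le b$.
\begin{enumerate}
\item[(i)] $f_{\beta\beta}+|f_{\beta h}|+\|G''\|\le C\eta$.
\item[(ii)] $\|G''(\beta,h)-G''(\tilde\beta,\tilde h)\|\le C\lambda(|\beta-\tilde\beta|+|h-\tilde h|)+C\lambda^3$.
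\item[(iii)] If $K/\sqrt d\ge N^{-1/6}$, then $f_{\beta\beta}\ge c\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
All expectations refer to $\mu_{\beta,h}$. We will repeatedly replace spins by their conditional means, as in \cite{Cha}.

\emph{Preparations.} Put $x_i=\sum_jB_{ij}\sigma_j$ and $s_i=\sum_jB_{ij}$. Then $|x_i|,|s_i|\le3$ and $\sum_is_i=0$. Both $\sum_i|x_i|^2$ and $\sum_is_i^2$ are at most $\lambda^2N$.

The three colors are affinely independent, so every function $g$ is affine in $\sigma_j$. Its slope is $\nabla_jg=\frac23\sum_lg(\sigma^{j,l})v_l$, where $\sigma^{j,l}$ is $\sigma$ with spin $j$ set to $v_l$. For example, $\nabla_jV=x_j$. Lemma \ref{poincare} gives $\Var g\le C\E|\nabla g|^2$. We use this with the Cauchy--Schwarz inequality to bound covariances.

If $g=\sum_i\varphi_i(x_i)$ with smooth $\varphi_i$ on the disc of radius $3$, then
$\nabla_jg=\sum_iB_{ij}\varphi_i'(x_i)+O(\sum_iB_{ij}^2\|\varphi_i''\|_\infty)$. The matrix $(B_{ij}^2)$ has norm at most $\lambda^2$, so
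\begin{equation}\label{chain}
|\nabla g|\le\lambda\Bigl(\sum_i|\varphi_i'(x_i)|^2\Bigr)^{1/2}+C\lambda^2\Bigl(\sum_i\|\varphi_i''\|_\infty^2\Bigr)^{1/2}.
\end{equation}

Given the other spins, $\sigma_i$ has mean $M_i=\Lambda'(h+\beta x_i)$ and covariance $\Sigma_i=\Lambda''(h+\beta x_i)\ge cI$. Put $\Sigma=\Lambda''(h)$, so that $\Sigma_i-\Sigma=O(|x_i|)$. For $a\in(\R^2)^N$ let $L_a=\sum_ia_i\cdot\sigma_i$ and $T_a=\sum_ia_i\cdot M_i$. Conditioning on all spins but one gives
\begin{equation}\label{stein}
\Cov(L_a,g)=\E\sum_ia_i\cdot\Sigma_i\nabla_ig+\Cov(T_a,g).
\end{equation}
By \eqref{chain}, $|\nabla T_a|\le C\lambda|a|$. Therefore
\begin{equation}\label{varL}
\Var L_a=\E\sum_ia_i\cdot\Sigma_ia_i+O(\lambda|a|^2).
\end{equation}
We also have
\begin{equation}\label{meanx}
\E\sum_ix_i=\sum_js_j\,\E(M_j-\Lambda'(h))=O(\lambda^2N).
\end{equation}

\emph{Derivatives in $\beta$.} First, $Nf_{\beta\beta}=\Var V\le C\lambda^2N$. Fix a unit vector $\xi$, and let $X=\xi\cdot S$ and $T=\sum_i\xi\cdot M_i$. By \eqref{stein} and \eqref{meanx},
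$$
N\xi\cdot f_{\beta h}=\Cov(X,V)=\E\sum_i\xi\cdot\Sigma_ix_i+\Cov(T,V)=O(\lambda^2N).
$$

\emph{The Hessian in $h$.} Two applications of \eqref{stein} give
\begin{equation}\label{varX}
\Var X=\E\sum_j\xi\cdot\Sigma_j(\xi+\nabla_jT)+\Var T .
\end{equation}
Write $T=N\xi\cdot\Lambda'(h)+L_a+Q$, where $a_j=\beta s_j\Sigma\xi$ and $Q=\sum_i\varphi(x_i)$ with
$$
\varphi(x)=\xi\cdot\bigl(\Lambda'(h+\beta x)-\Lambda'(h)-\beta\Sigma x\bigr).
$$
Then $\sum_ja_j=0$ and $|a|\le C\lambda\sqrt N$. Since $\varphi'(x_i)=\beta(\Sigma_i-\Sigma)\xi$, inequality \eqref{chain} gives $|\nabla Q|\le C\lambda^2\sqrt N$. Using \eqref{varL}, we obtain
\begin{align*}
\Var T&=\E\sum_ja_j\cdot\Sigma_ja_j+O(\lambda^3N),\\
\sum_j\xi\cdot\Sigma_j\nabla_jT&=\sum_j\xi\cdot(\Sigma_j-\Sigma)a_j+\Sigma\xi\cdot\sum_j\nabla_jQ+O(\lambda^3N).
\end{align*}
Let $\vartheta(v)=\frac13\sum_l\varphi''(0)[v_l-v,v_l-v]\,v_l$. Taylor's formula to second order gives
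$$
\sum_j\nabla_jQ=\sum_i\beta s_i(\Sigma_i-\Sigma)\xi+\sum_j(B^2)_{jj}\vartheta(\sigma_j)+O(\lambda^3N),
$$
because $\sum_{i,j}B_{ij}^2(|x_i|+|B_{ij}|)\le2\lambda^3N$. Inserting all this into \eqref{varX} yields
$$
N\xi\cdot G''\xi=\Var X-N\xi\cdot\Sigma\xi=\E Y+O(\lambda^3N),
$$
where
$$
Y=\sum_j\Bigl[\xi\cdot(\Sigma_j-\Sigma)(\xi+2a_j)+a_j\cdot\Sigma_ja_j+(B^2)_{jj}\,\Sigma\xi\cdot\vartheta(\sigma_j)\Bigr].
$$
The sum $\sum_j(\Sigma_j-\Sigma)$ is a linear function of $\sum_jx_j$, up to $O(\lambda^2N)$. The other terms of $Y$ are $O(\lambda^2N)$ pointwise. So $\E Y=O(\lambda^2N)$ by \eqref{meanx}, which completes (i).

For (ii), differentiate $\E Y$ in $\beta$ or $h$. At fixed $\sigma$, the derivative of the $j$th summand is $O(|x_j|+|s_j|+\lambda^2)$, and these add up to $O(\lambda N)$. The change of measure contributes $\Cov(Y,V)$ or $\Cov(Y,S)$. This is $O(\lambda N)$ as well, since $|\nabla Y|\le C\lambda\sqrt N$ by \eqref{chain}. This proves (ii).

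\emph{The lower bound.} Let $\Xi=\sum_ix_i\cdot(\sigma_i-M_i)=2V-\sum_ix_i\cdot M_i$. Then $\E\Xi=0$, and $\Var\Xi\le C\lambda^2N$ by \eqref{chain}. Conditioning as in \eqref{stein}, and then applying \eqref{varL} to $\xi\cdot x_i$, we find
$$
\Cov(\Xi,V)=\E\sum_ix_i\cdot\Sigma_ix_i\ge c\sum_{i,j}B_{ij}^2=c\,\frac{(N-1)(1-d/N)}d .
$$
Under the hypothesis of (iii) we have $d\le K^2N^{1/3}$ and $\lambda=K/\sqrt d$, so the right side is at least $c\lambda^2N$. Hence $\Var V\ge\Cov(\Xi,V)^2/\Var\Xi\ge c\lambda^2N$.
\end{proof}

The functions $f$, $\Lambda$ and $G$ are invariant under the symmetries of the triangle $v_1v_2v_3$. Thus $G'(\beta,0)=0$ and $G''(\beta,0)=\chi(\beta)I$ for some number $\chi(\beta)=O(\eta)$. Since $G(\beta,0)=0$, the proposition gives
\begin{equation}\label{G}
|G'|\le C\eta|h|,\qquad|G|\le C\eta|h|^2,\qquad G=\tfrac12\chi(\beta)|h|^2+O(\lambda|h|^3+\lambda^3|h|^2).
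\end{equation}

We finish with the mean-field part. On the ray through $v_1$ we use scalar arguments: $\Phi(\beta,r)$ means $\Phi(\beta,rv_1)$, and similarly for other functions. On this ray $c\le f_{hh}\le1$ and $\Phi_r(\beta,r)=\beta(f_h(\beta,\beta r)-r)$.

\begin{lemma}\label{mf}
\begin{enumerate}
\item[(i)] Let $h$ have polar coordinates $(r,\theta)$ with $r\le b$. Then
$$
\Lambda(h)=\tfrac14r^2+\tfrac1{24}r^3\cos3\theta+O(r^4),\qquad\Lambda(h)\le\tfrac38r^2,
$$
and $\partial_\theta\Lambda\le-cr^3\sin3\theta$ for $0\le\theta\le\pi/3$.
\item[(ii)] If $(b+2)/2\le\beta\le b$, $0<r\le1$ and $f_h(\beta,\beta r)=r$, then $\beta f_{hh}(\beta,\beta r)<1$ and $r>0.6$. In particular, $\Phi(b,\cdot)$ increases on $[0,r^*]$ and decreases on $[r^*,1]$, for some $r^*\in(0.6,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first two claims are Taylor's formula and Hoeffding's lemma. The numbers $z_l=h\cdot v_l/r$ are the roots of $4z^3-3z=\cos3\theta$. So for $0<\theta<\pi/3$,
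$$
\partial_\theta z_l=-\tfrac34\sin3\theta\Big/\prod_{l'\ne l}(z_l-z_{l'}).
$$
Hence $\partial_\theta\sum_le^{rz_l}$ is $-\frac34r\sin3\theta$ times a second divided difference of $z\mapsto e^{rz}$. That difference equals $\frac12r^2e^{r\zeta}$ for some $\zeta\in[-1,1]$.

(ii) On the ray, $\Lambda'(h)=(e^{3h/2}-1)/(e^{3h/2}+2)$. This function is first convex and then strictly concave, with slope $\frac12$ at $0$. For $\beta>2$, the equation $\Lambda'(\beta r)=r$ therefore has exactly one positive root $r_\beta$, and $\beta\Lambda''(\beta r_\beta)<1$. Moreover $r_\beta>0.6$, because $\Lambda'(1.2)>0.6$.

By \eqref{G}, a solution of $f_h(\beta,\beta r)=r$ satisfies $\Lambda'(\beta r)/r=1+O(\eta)$. This quotient extends continuously to $r=0$, with value $\beta/2>1$. By compactness, $r$ is as close to $r_\beta$ as we wish, and both inequalities follow. Finally, $\Phi_r(b,r)$ is positive for small $r>0$ and negative at $r=1$, and its derivative is negative at each positive zero.
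\end{proof}

\section{Torpid mixing on sparse expanders}

If $K/\sqrt d<N^{-1/6}$, then $N/d^3$ is bounded and both lower bounds are trivial. So in this section we assume $\lambda=K/\sqrt d$. Then $N\eta^3=K^6N/d^3\ge1$, and Proposition \ref{free}(iii) applies.

We will construct a set whose boundary is a tiny fraction of \emph{every} band. For an energy density $u$ define
$$
R_u(y)=\min_{0\le\beta\le b}\{\Phi(\beta,y)-\beta u\},\qquad R_u^*=\max_{0\le r\le1}R_u(r).
$$

\begin{lemma}\label{bandsize}
If $k\ge0$ and $u=(3k+7)/N\le1/7$, then $n_k\ge N^{-C}e^{NR_u^*}$.
\end{lemma}

\begin{proof}
Fix $r\in[0,1]$. We first find $\beta\in[0,b]$ and $r'\in[0,1]$ with
$$
\Phi_\beta(\beta,r')=u,\qquad\Phi(\beta,r')-\beta u\ge R_u(r).
$$
Note that $\Phi_\beta(0,r)=-r^2/2<u$. If $\Phi_\beta(b,r)\ge u$, take $r'=r$ and use the intermediate value theorem in $\beta$. Otherwise take $\beta=b$ and move $r$ towards $r^*$. This increases $\Phi(b,\cdot)$. On the way we meet a suitable $r'$, because
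$$
\Phi_\beta(b,r^*)=f_\beta(b,br^*)+\tfrac12(r^*)^2\ge0.18-\lambda/2>1/7 .
$$

By \eqref{local} with $y=r'v_1$, at least $N^{-C}e^{NR_u(r)}$ configurations satisfy $H\ge H_y\ge Nu-7=3k$. Under the uniform measure $\pi_0=\mu_{0,0}$ the energy has mean $\frac12$, so $\pi_0(H<3k+3)\ge c/N$. Now apply Lemma \ref{iso} to $\pi_0$ and $H$.
\end{proof}

Put $u_1=f_0'(1)$, which lies in $[0,\lambda/2]$. The next lemma exhibits the barrier.

\begin{lemma}\label{barrier}
There is $\varepsilon=\varepsilon(K,b)\in(0,\frac12]$ such that the following holds with $r_1=\varepsilon\eta$. Let $u\ge u_1$ and $|y|\le1$. Then $R_u(y)\le R_u^*-c\eta^3$ in each of these cases:
\begin{enumerate}
\item[(a)] $|y|=r_1$;
\item[(b)] $|y|\ge r_1$ and $\arg y=\pm\pi/3$;
\item[(c)] $|y|\ge r_1$ and $u\le u_1+10/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $|y|\le\eta$ with argument $\theta$, Lemma \ref{mf}(i) and \eqref{G} give
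$$
\Phi(\beta,y)=f_0(\beta)+\alpha(\beta)|y|^2+\tfrac1{24}\beta^3|y|^3\cos3\theta+O(\lambda^7),
$$
where $\alpha(\beta)=\frac14\beta(\beta-2)+\frac12\beta^2\chi(\beta)$. Let $\beta_0$ minimize $f_0(\beta)-\beta u$ on $[0,b]$. Then $\beta_0\ge1$, since $u\ge u_1$. Parts (iii) and (ii) of Proposition \ref{free} give, for all $\beta\in[0,b]$,
$$
f_0(\beta)-\beta u\ge R_u(0)+c\eta(\beta-\beta_0)^2,\qquad|\alpha(\beta)-\alpha(\beta_0)|\le C|\beta-\beta_0|+C\lambda^3 .
$$
Choosing $\beta=\beta_0$ shows that, for $|y|=r_1$,
$$
R_u(y)\le R_u(0)+\alpha(\beta_0)r_1^2+\tfrac1{24}\beta_0^3r_1^3+C\lambda^7 .
$$
On the other hand, $c\eta x^2-Cr_1^2|x|\ge-Cr_1^4/\eta=-C\varepsilon r_1^3$ for all real $x$. Hence
$$
R_u(2r_1)\ge R_u(0)+4\alpha(\beta_0)r_1^2+\tfrac13\beta_0^3r_1^3-C\varepsilon r_1^3-C\lambda^7 .
$$
The unknown number $\alpha(\beta_0)$ cancels when we combine the two bounds:
$$
R_u(y)\le\tfrac34R_u(0)+\tfrac14R_u(2r_1)-\bigl(\tfrac1{24}-C\varepsilon\bigr)r_1^3+C\lambda^7 .
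$$
The constants here do not depend on $\varepsilon$. We fix $\varepsilon$ with $C\varepsilon\le1/48$. Since $r_1^3=\varepsilon^3\lambda^6$, the last term is negligible for $d\ge d_0$.

(b) Let $r=|y|$. For $\beta\le\frac12$, Proposition \ref{free} gives
$$
\Phi_\beta(\beta,r)=f_\beta(\beta,\beta r)+rf_h(\beta,\beta r)-\tfrac12r^2\le f_0'(\tfrac12)+C\eta\beta\le u_1-c\eta+C\eta\beta .
$$
For $\beta$ below a small constant this is less than $u$. So the minimizer $\beta$ in $R_u(r)$ is at least $c$. For this $\beta$, Lemma \ref{mf}(i) and \eqref{G} yield
$$
R_u(y)-R_u(r)\le\Phi(\beta,y)-\Phi(\beta,r)\le-cr^3+C\lambda r^3+C\lambda^3r^2 .
$$
As $r\ge\varepsilon\lambda^2$, the right side is at most $-cr_1^3/2$.

(c) We have $R_u(0)\ge f_0(1)-u_1-10b/N$. Choosing $\beta=1$ gives
$$
R_u(y)\le f_0(1)-u_1+\bigl(\tfrac38+C\eta-\tfrac12\bigr)|y|^2\le R_u(0)+10b/N-r_1^2/10 .
$$
This suffices, since $1/N\le\eta^3$ and $r_1^2=\varepsilon^2\eta^2$.
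\end{proof}

Now let
$$
\A=\{\sigma:\ |m|>r_1,\ -\pi/3\le\arg m<\pi/3,\ H>Nu_1\},
$$
and let $\partial\A$ consist of the elements of $\A$ that have a neighbor outside $\A$.

\begin{proposition}\label{cut}
For every $k$ we have $|\partial\A\cap\Omega_k|\le N^Ce^{-cN\eta^3}n_k$.
\end{proposition}

\begin{proof}
Let $\sigma\in\partial\A\cap\Omega_k$ and $u=(3k+7)/N$. Then $k\ge0$ and $u\ge u_1$. If a neighbor of $\sigma$ violates the condition on $H$, case (c) of Lemma \ref{barrier} holds with $y=m(\sigma)$. Otherwise, the segment from $m(\sigma)$ to the magnetization of some neighbor contains a point $y$ as in case (a) or (b). This point lies in the triangle $v_1v_2v_3$, which forces $|y|\le\frac12$, and so $H(\sigma)\le N/8+\lambda N/2+C$. In all cases $u\le1/7$ and $|m(\sigma)-y|\le2/N$.

By \eqref{Hy}, every configuration in $\Omega_k$ with the same magnetization as $\sigma$ has $H_y\ge Nu-8$. By the exponential Chebyshev inequality there are at most $e^{8b}e^{NR_u(y)}$ of them. The magnetization takes at most $(N+1)^2$ values, so Lemmas \ref{bandsize} and \ref{barrier} finish the proof.
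\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Summing Proposition \ref{cut} over the bands gives $\pi_{w_j}(\partial\A)\le LN^Ce^{-cN\eta^3}$ for every $j$. The three rotations of $\A$ are equally likely, and they partition $\{|m|>r_1,\,H>Nu_1\}$. This set contains $\{H\ge\lambda N\}$, because there $|m|^2\ge\lambda$. Hence $\delta/3\le\pi_{w_j}(\A)\le1/3$ for some $j$.

Let $g$ be the number of replicas that lie in $\A$. Under the product measure, $\Var g\ge2\delta/9$. In one step $g$ can decrease only by one, and only if some replica is in $\partial\A$. By reversibility, the Dirichlet form of $g$ is at most $\sum_j\pi_{w_j}(\partial\A)$. The variational characterization of $\Gamma(P)$ gives the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
We apply Theorem \ref{lower} with $J=1$ and $L=e^{3b}$. It remains to show $\pi_w(H\ge\lambda N)\ge N^{-C}$.

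Since $b>2$, there is a constant $r$ with $\Lambda(br)-br^2/2>0$. By \eqref{Hy} and $|V|\le\lambda N/2$, it follows that $\sum_\sigma e^{bH}\ge e^{N\Phi(b,r)}\ge3^Ne^{cN}$. So $\pi_b(H\le\lambda N+3)<\frac12$, and $3k_+\ge\lambda N$. Thus the set $\{H\ge\lambda N\}$ has weight at least $1$. Lemma \ref{iso} gives $n_{k_-}\ge c3^N/N$, so its complement has weight at most $3^N/n_{k_-}+k_+-k_-\le CN$.
\end{proof}

\section{Rapid mixing on dense expanders}

We return to general $\lambda$, and write $\Theta$ for any quantity of the form $N^Ce^{CN\eta^3}$. As $N\eta^3\le1+K^6N/d^3$, our goal is $\Gamma(T_w)\ge1/\Theta$.

We will compare $\pi_w$ with a mixture of measures to which Lemma \ref{poincare} applies, and show that the mixing weights have no deep valley. Two ingredients are borrowed. Concave functions of the energy restore the equivalence of ensembles in \cite{CETT}. Decompositions along a low-dimensional field are used for sampling in \cite{KLR}.

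For $t\in\mathcal T=\mathbb Z\cap[-N^2,N^2]$ put
$$
\psi_t(x)=-bN\eta\log\bigl(1+e^{(t-x)/(N\eta)}\bigr).
$$
This function satisfies the hypotheses of Lemma \ref{poincare}, because $N\eta\ge N^{2/3}$. Its slope equals $\beta\in(0,b)$ at the point $x_t(\beta)=t+N\eta\log\frac{b-\beta}\beta$. Let $\psi_t^*(\beta)=\max_x\{\psi_t(x)-\beta x\}$, so that $(\psi_t^*)'=-x_t$. For $|y|\le1$ define
$$
Z_{t,y}=\sum_\sigma e^{\psi_t(H_y)},\qquad F_t(y)=\min_{0<\beta<b}\{\Phi(\beta,y)+\psi_t^*(\beta)/N\}.
$$
The minimizer $\beta_t(y)$ is the unique solution of $N\Phi_\beta(\beta,y)=x_t(\beta)$, and it is smooth in $y$.

\begin{lemma}\label{unimodal}
The following hold uniformly in $t$.
\begin{enumerate}
\item[(a)] $\log Z_{t,y}=NF_t(y)+O(\log N)$.
\item[(b)] If $|y'|=|y|$ and $0\le\arg y'\le\arg y\le\pi/3$, then $F_t(y')\ge F_t(y)-C\eta^3$.
\item[(c)] If $0\le r\le r'\le r''\le1$, then $F_t(r')\ge\min\{F_t(r),F_t(r'')\}-C\eta^3$.
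\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\beta=\beta_t(y)$. We always have $\psi_t(H_y)\le\beta H_y+\psi_t^*(\beta)$. The two sides differ by $O(1)$ when $|H_y-x_t(\beta)|\le7$. Now use \eqref{local}.

(b) Use polar coordinates $(r,\theta)$ for $h$. By symmetry, $\partial_\theta G$ vanishes at $\theta=0$ and $\theta=\pi/3$. By Proposition \ref{free}(i) and \eqref{G}, $|\partial_\theta^2G|\le C\eta r^2$. So $|\partial_\theta G|\le C\eta r^2\sin3\theta$ for $0\le\theta\le\pi/3$. With Lemma \ref{mf}(i),
$$
\partial_\theta f\le(C\eta r^2-cr^3)\sin3\theta\le C\eta^3 .
$$
This proves the inequality for each $\Phi(\beta,\cdot)$, and hence for $F_t$.

(c) Let $r_0=C_0\eta$, with a constant $C_0$ to be chosen. We treat $[r_0,1]$ and $[0,2r_0]$ separately, and then combine them.

\emph{The interval $[r_0,1]$.} Write $\beta=\beta_t(r)$, and evaluate all derivatives of $f$ at $(\beta,\beta r)$. Then $F_t'(r)=\beta D(r)$ with $D(r)=f_h-r$. We claim that $D'<0$ at every zero of $D$ in $[r_0,1]$. Put
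$$
\omega=\frac{(\psi_t^*)''(\beta)}N=\frac{b\eta}{\beta(b-\beta)},\qquad\text{and note}\qquad\Phi_{\beta\beta}=f_{\beta\beta}+2rf_{\beta h}+r^2f_{hh}\ge0 .
$$
At a zero of $D$, implicit differentiation gives $\beta_t'=-\beta(f_{\beta h}+rf_{hh})/(\Phi_{\beta\beta}+\omega)$. Hence
$$
D'=\beta f_{hh}-1-\frac{\beta(f_{\beta h}+rf_{hh})^2}{\Phi_{\beta\beta}+\omega}.
$$
If $\beta f_{hh}<1$, the claim holds. Otherwise $\beta\ge1$, and $\beta<(b+2)/2$ by Lemma \ref{mf}(ii). So $\omega\le C\eta$. The equation $D=0$ says that the average of $\beta f_{hh}(\beta,\cdot)$ over $[0,\beta r]$ is $1$. Since $f_{hh}=\Lambda''+O(\eta)$, this gives $\beta f_{hh}-1\le C(r+\eta)$. By Proposition \ref{free}(i),
\begin{align*}
(\Phi_{\beta\beta}+\omega)D'&=(\beta f_{hh}-1)(f_{\beta\beta}+\omega)-\beta f_{\beta h}^2-2rf_{\beta h}-r^2f_{hh}\\
&\le C(r+\eta)\eta-cr^2 .
\end{align*}
This is negative for $r\ge r_0$ if $C_0$ is large, which proves the claim. So on $[r_0,1]$ the function $F_t$ first increases and then decreases, where either part may be empty. In particular, (c) holds for triples in this interval.

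\emph{The interval $[0,2r_0]$.} Here $\Phi(\beta,r)=f_0(\beta)+\frac14\beta(\beta-2)r^2+O(\eta^3)$, uniformly in $\beta$. So $F_t$ is within $C\eta^3$ of a concave function of $r^2$, and (c) holds for triples in this interval as well.

\emph{The remaining case $r<r_0$, $r''>2r_0$.} Suppose first that $F_t(2r_0)<F_t(r_0)$. Then $F_t$ decreases on $[2r_0,1]$. This settles $r'\ge2r_0$, and for smaller $r'$ we use the triple $r,r',2r_0$.

Suppose now that $F_t(2r_0)\ge F_t(r_0)$. Write $r_0^2=pr^2+(1-p)(2r_0)^2$, where $\frac34\le p\le1$. Approximate concavity gives
$$
F_t(r_0)\ge pF_t(r)+(1-p)F_t(r_0)-C\eta^3,
$$
and so $F_t(r_0)\ge F_t(r)-C\eta^3$. Now use the triple $r,r',r_0$ if $r'\le r_0$, and the triple $r_0,r',r''$ otherwise.
\end{proof}

Let $\nu_t\propto e^{\psi_t(H)}$ be probability measures, and let $\bar\pi=|\mathcal T|^{-1}\sum_{t\in\mathcal T}\nu_t$.

\begin{proposition}\label{mixture}
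For all $g$ we have $\Var_{\bar\pi}g\le\Theta\D_{\bar\pi}(g)$.
\end{proposition}

\begin{proof}
Let $\mathcal Y$ be the polar grid in the unit disc with radii in $\frac1N\mathbb Z$ and angles in $\frac\pi{3N}\mathbb Z$. For $(t,y)\in\mathcal I=\mathcal T\times\mathcal Y$ put
$$
\nu_{t,y}=\frac{e^{\psi_t(H_y)}}{Z_{t,y}},\qquad\rho_{t,y}=\frac{Z_{t,y}}{\sum_{y'\in\mathcal Y}Z_{t,y'}},\qquad\bar\nu=\frac1{|\mathcal T|}\sum_{\iota\in\mathcal I}\rho_\iota\nu_\iota .
$$
By \eqref{Hy} and the monotonicity of $\psi_t$,
$$
c\,e^{\psi_t(H)}\le\sum_{y\in\mathcal Y}e^{\psi_t(H_y)}\le|\mathcal Y|\,e^{\psi_t(H)} .
$$
So $N^{-C}\le\bar\nu/\bar\pi\le N^C$, and it is enough to prove the inequality for $\bar\nu$.

Call two indices adjacent if they differ by one grid step in $t$, in the radius, or in the angle. For adjacent $\iota,\iota'$ the functions $\psi_t(H_y)$ differ by $O(1)$. Hence $\rho_\iota\le C\rho_{\iota'}$ and $\nu_\iota\le C\nu_{\iota'}$. Writing $\nu g$ for the mean of $g$ under $\nu$, Lemma \ref{poincare} gives
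\begin{equation}\label{adjacent}
(\nu_\iota g-\nu_{\iota'}g)^2\le\nu_\iota\bigl((g-\nu_{\iota'}g)^2\bigr)\le C\Var_{\nu_{\iota'}}g\le C\D_{\nu_{\iota'}}(g).
\end{equation}

We claim that every $\iota=(t,y)$ is joined to $o=(-N^2,0)$ by a path along which $\rho\ge\rho_\iota/\Theta$. Let $r_t$ maximize $F_t$ over the grid radii. Rotate $y$ to the nearest ray $\R_+v_l$, and then move along this ray to $r_tv_l$. By Lemma \ref{unimodal} and symmetry, $\rho$ stays above $\rho_\iota/\Theta$. Since this is true for every starting point $y$, we also get $\rho_{t,r_tv_l}\ge1/\Theta$.

Next step to $(t-1,r_tv_l)$, move along the ray to $r_{t-1}v_l$, and continue in this way. The losses do not accumulate, because each stage starts from a point $(t',r_{t'}v_l)$, where $\rho\ge1/\Theta$. At $t=-N^2$ we have $\psi_t(H_y)=O(1)$, so all $\rho_{t,y}$ are comparable and we can walk to $o$. As $\rho_\iota\le1$, the claim follows. We may erase loops from the path.

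Sum the differences \eqref{adjacent} along this path, and use the Cauchy--Schwarz inequality and Lemma \ref{poincare} for $\nu_\iota$. This gives
$$
\rho_\iota\,\nu_\iota\bigl((g-\nu_og)^2\bigr)\le C|\mathcal I|\,\Theta\sum_{\iota'}\rho_{\iota'}\D_{\nu_{\iota'}}(g)=C|\mathcal I|\,\Theta\,|\mathcal T|\,\D_{\bar\nu}(g).
$$
Summing over $\iota$ finishes the proof, since $|\mathcal I|\le CN^4$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
We show that $\bar\pi$ is comparable to $w$. By construction, $\bar\pi(\sigma)=W(H(\sigma))$ for a function $W$ with $0\le(\log W)'\le b$. On the range of $H$ we have $\psi_{-N^2}(x)=O(1)$ and $\psi_{N^2}(x)=b(x-N^2)+O(1)$. Therefore
\begin{equation}\label{ends}
\bar\pi\ge cN^{-2}\pi_0,\qquad\bar\pi\ge cN^{-2}\pi_b .
\end{equation}
Let $k_-\le k\le k_+$. By \eqref{ends} and the choice of $k_\pm$, both $\{H\ge3k\}$ and $\{H<3k+3\}$ have $\bar\pi$-probability at least $cN^{-2}$. Lemma \ref{iso} and Proposition \ref{mixture} give $1/\Theta\le\bar\pi(\Omega_k)\le1$. Since $W$ varies by at most a factor $e^{3b}$ on a band, $1/\Theta\le\bar\pi/w\le C$ on $\Omega_k$.

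Now consider the set $\{H\ge3k_+\}$. The ratio $\bar\pi/\pi_b$ is a nonincreasing function of the energy. As $\pi_b(H<3k_++3)\ge\frac12$, this function is at most $2$ at the energy $3k_++3$. With \eqref{ends}, the ratio lies in $[cN^{-2},C]$ on the whole set. The ratio $w/\pi_b$ varies there by at most a factor $e^{3b}$. So $\bar\pi/w$ varies by at most a factor $CN^2$ on this set, which contains $\Omega_{k_+}$. The same argument applies to $\{H<3k_-+3\}$, using that $\bar\pi/\pi_0$ is nondecreasing and $\pi_0(H\ge3k_-)\ge\frac12$.

We conclude that $1/\Theta\le\bar\pi/w\le\Theta$ on all of $\Omega$. Hence $\sum_\sigma w(\sigma)\le\Theta$ and $1/\Theta\le\bar\pi/\pi_w\le\Theta$. Neighbors have comparable mass under $\bar\pi$. So the Dirichlet form of $T_w$ satisfies
$$
\frac1{8N}\sum_\sigma\sum_{\tau\sim\sigma}\min\{\pi_w(\sigma),\pi_w(\tau)\}\,(g(\tau)-g(\sigma))^2\ge\frac{\D_{\bar\pi}(g)}\Theta .
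$$
Together with $\Var_{\pi_w}g\le\Theta\Var_{\bar\pi}g$ and Proposition \ref{mixture}, this gives $\Gamma(T_w)\ge1/\Theta$.
\end{proof}

\begin{remark}
It follows directly from \eqref{w} that $\pi_\beta\le e^{3b}w$ for all $\beta\in[0,b]$. Hence $\pi_\beta\le\Theta\pi_w$. When $N/d^3=O(\log N)$, the multicanonical chain followed by a rejection step therefore samples approximately from each of these Gibbs measures in polynomial time. On the complete graph this includes the whole window in which \cite{EL} found EES to be slow. By comparison of Dirichlet forms, Theorem \ref{main} also remains true if the weights are only correct up to a factor $N^{O(1)}$.
\end{remark}

\begin{remark}
Theorem \ref{lower} does not cover cluster updates or equi-energy jumps, which can skip the set $\partial\A$. We have also not treated more than three colors, or degrees below $d_0$.

The constant in the exponent remains open. Inserting the formal values $f_0''\approx1/(4d)$ and $\alpha'(2)\approx\frac12$ into the proof of Lemma \ref{barrier}(a) suggests the exponent $N/(2592\,d^3)$ for $1\ll d\ll(N/\log N)^{1/3}$. This is only a heuristic. If it is correct, then with three colors the obstruction is felt only in large systems.
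\end{remark}

\end{document}
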